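# Sample Complexity of Agnostic Multiclass Voting: Three Hypotheses Recover the Natarajan Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen et al. (2025) showed that the $1/\varepsilon^2$ term in the sample complexity of agnostic multiclass learning is governed by the Natarajan dimension ($\mathtt{Nat}$). Their learner is highly improper. A learner that returns a single hypothesis can need $\mathtt{Graph}/\varepsilon^2$ examples, where the graph dimension $\mathtt{Graph}$ may be arbitrarily larger than $\mathtt{Nat}$.

We ask how many hypotheses must take part in a vote to recover the Natarajan term. For classes of finite graph dimension, the answer is three. More precisely, for every $k\ge3$, the worst-case sample complexity of learners that output a vote among $k$ hypotheses is, up to logarithmic factors,
$$
\frac{\mathtt{Nat}}{\varepsilon^2}+\frac{\mathtt{Graph}}{k\,\varepsilon^{3/2}}+\frac{\mathtt{Graph}}{\varepsilon}.
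$$
All three terms are necessary, and the middle one is absorbed at every accuracy once $k$ reaches $\sqrt{\mathtt{Graph}/\mathtt{Nat}}$. The proof shows that whenever a selection rule overfits by much more than the Natarajan rate, its outputs can be coupled so that their vote is more accurate than their average. We also show that bagging an arbitrary empirical risk minimizer, with a suitable voting rule, attains the Natarajan term.

## 1 Introduction

When a problem has many possible answers, it is common to consult several predictors and let them vote. The intuition is that correct predictions must coincide, while incorrect ones have room to scatter. We study how much data this effect saves when nothing is assumed about the distribution or about the independence of errors.

Let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ be a hypothesis class with an arbitrary label space. Empirical risk minimization (ERM) achieves excess error $\varepsilon$ from $O(\mathtt{Graph}/\varepsilon^2)$ examples, and every learner needs $\Omega(\mathtt{Nat}/\varepsilon^2)$ [Nat89, DSBS15]. Learnability is characterized by the DS dimension, which lies between these two dimensions [DS14, BCD+22]. Cohen et al. [CEH+25] discovered that the Natarajan lower bound gives the correct leading term. With Pabbaraju's resolution of the realizable case [Pab26], their theorem gives the optimal sample complexity
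$$
\widetilde\Theta\big(\mathtt{Nat}/\varepsilon^2+\mathtt{DS}/\varepsilon\big).
$$

The learner of [CEH+25] builds a list of about $\mathtt{DS}/\varepsilon$ improper classifiers. It then chooses among their labels using boosted one-inclusion predictors for a partial concept class. A vote is much simpler. Its list consists of members of $\mathcal H$, and it chooses a label only by checking which members agree. This leads to our question.

> *Can a vote among a few hypotheses attain the Natarajan rate, and how does its sample complexity depend on the number of voters?*

The graph dimension has to enter the answer: there are classes of DS dimension one and infinite graph dimension that no finite aggregation of hypotheses can learn [AHV25]. The issue is which power of $1/\varepsilon$ it multiplies. We know of no earlier bound for votes that improves on $\mathtt{Graph}/\varepsilon^2$ for worst-case distributions.

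**Main Result.** A *$k$-vote* combines at most $k$ members of $\mathcal H$ by a rule that sees only which of their predictions are equal. Weighted plurality, with ties broken by the order of the voters, is an example. The learner may choose both the voters and the rule from the data.

**Theorem 1.1 (Main).** *Let $1\le d_N\le d_G$, and let $\varepsilon,\delta$ be smaller than an absolute constant. Consider the largest agnostic sample complexity of learning by $k$-votes, over classes with Natarajan dimension at most $d_N$ and graph dimension at most $d_G$. It equals*
$$
\Theta\left(\frac{d_G+\log(1/\delta)}{\varepsilon^2}\right)\ \text{ for }k\le2,
\qquad
\widetilde\Theta\left(\frac{d_N+\log(1/\delta)}{\varepsilon^2}+\frac{d_G}{k\,\varepsilon^{3/2}}+\frac{d_G}{\varepsilon}\right)\ \text{ for }k\ge3.
$$
*The hidden factors are polylogarithmic in $d_G/\varepsilon$. They depend neither on $k$ nor on the number of labels.*

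The theorem has three consequences.

- **Majority-of-three is eventually near-optimal.** For every class of finite graph dimension and every $\varepsilon\le(\mathtt{Nat}/\mathtt{Graph})^2$, a majority of three hypotheses matches the best unrestricted learner up to logarithmic factors. This fails for one or two hypotheses.
- **There is a third regime.** The $\varepsilon^{-3/2}$ term dominates when $(kd_N/d_G)^2\ll\varepsilon\ll k^{-2}$. In that range, the number of examples needed is inversely proportional to the number of voters.
- **There is a critical ensemble size.** The middle term equals $\sqrt{d_G/d_N}/k$ times the geometric mean of $d_N/\varepsilon^2$ and $d_G/\varepsilon$. So $O(\sqrt{d_G/d_N})$ voters are as good as any larger number, at every accuracy. Up to logarithms, that many are needed at $\varepsilon\asymp d_N/d_G$.

The learner behind Theorem 1.1 uses exhaustive search. We also analyze a variant of bagging [Bre96]: run any ERM on $O(1/\varepsilon)$ random halves of the sample, and predict the first label that is proposed at least twice. It attains expected excess error $\varepsilon$ from $\widetilde O(d_N/\varepsilon^2+d_G/\varepsilon^{3/2})$ examples (Theorem 3.3).

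### 1.1 Technical Overview

A heuristic calculation explains the exponent. Suppose that each of $2^{d_G}$ hypotheses is right on about a $v$ fraction of the population, independently of the others, and that their wrong labels are all different. Selecting one from $n$ examples overfits by about $\sqrt{vd_G/n}$. A vote can improve on a fixed voter only where two voters agree, which has probability about $k^2v^2$ when $kv\le1$. The worst case is
$$
\max_v\left(\sqrt{vd_G/n}-k^2v^2\right)\asymp\left(\frac{d_G}{kn}\right)^{2/3}.
$$
Our lower bound realizes this picture with hyperplanes over finite fields.

In a general class, hypotheses also agree on wrong labels, and voting can hurt. The upper bound shows that the Natarajan dimension pays for these agreements. The learner solves three subproblems, each on a fresh sample.

> **Subproblem 1: Proper finite cover.** Find $\mathcal F\subseteq\mathcal H$ with $\log|\mathcal F|=\widetilde O(d_G)$ that contains a nearly optimal hypothesis.
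>
> **Subproblem 2: Learning a pool.** Find a single member of $\mathcal F$, or a tuple of members (a *pool*), such that this member, or a vote among a random group from the pool, competes with the best member of $\mathcal F$.
>
> **Subproblem 3: Selecting the voters.** Choose among polynomially many candidate votes by validation.

The first and third are standard. The second rests on the following argument.

**Removing agreement on wrong labels.** Let $\pi$ be the law of a hypothesis selected from the sample. At each example, only a short list of wrong labels has noticeable probability under $\pi$. We split the support of $\pi$ into $e^{\widetilde O(d_N)}$ cells, so that within a cell the correct label almost never competes with a listed one. Conditioning on a cell can make new wrong labels popular, so we repeat.

An entropy potential shows that, as long as harmful agreement persists, the variance of correctness within cells is $\widetilde O(1/t)$ after $t$ rounds. The number of cells is then $e^{\widetilde O(td_N)}$. These two rates balance, and chaining bounds the overfitting between cells by $\widetilde O(\sqrt{d_N/n})$, however many rounds are needed.

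**Turning the remaining variance into accuracy.** Suppose the process stops with variance $v$. Overfitting within cells then costs $\widetilde O(\sqrt{vd_G/n})$. But voters drawn from a common cell now rarely agree on a harmful wrong label, so their vote gains $\widetilde\Omega(\min\{v,k^2v^2\})$. This reproduces the trade-off above.

**Detecting the gain.** A union bound over $k$-tuples would cost $kd_G/n$, which is too much. We instead look for a pool of $M$ hypotheses in which exactly two are often right. For a suitable $M$, this event has probability $\widetilde\Omega(Mv)$, while the union bound costs $\widetilde O(Md_G/n)$. The factor $M$ cancels.

### 1.2 Connections to other recent results

Votes give optimal learners for realizable binary classification [Han16, Lar23], even with three voters [AHLZ24, RZ26]. The closest work to ours is by Asilis, Høgsgaard and Velegkas [AHV25]. They show that majorities of ERMs have worst-case sample complexity $\Theta(d_G/\varepsilon)$ in realizable multiclass learning. In these results, voting saves a logarithmic factor over ERM. In ours, it changes the dimension in the leading term.

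Li et al. [LHJG26] refine the bound of [CEH+25] in terms of the optimal risk, keeping its list-and-compression architecture. The unrestricted learners of these papers have smaller lower-order terms than ours. Theorem 3.2 shows that votes cannot match them.

Several ingredients come from earlier work.

- Restricting attention to short label lists follows [BCD+22, CEH+25]. Our lists appear only in the analysis.
- Lemma C.1 is the disambiguation argument of Alon et al. [AHHM21].
- Offsetting estimation error by the gain of an improper combination is familiar from aggregation [Aud07, LRS15] and from classification with abstention [BZ21].
- Leave-one-out analyses of bagging were recently used in robust learning [Mon26, HS26].
- Labels that identify their hypothesis come from the Cantor classes of [DS14, DSBS15].

### 1.3 Organization

Section 2 defines votes and the relevant dimensions. Section 3 states the quantitative results and proves the main upper bound. Appendix A analyzes bagging, Appendix B proves the lower bound, and Appendix C proves two technical lemmas.

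## 2 Preliminaries

**Notation.** Let $\mathcal Z=\mathcal X\times\mathcal Y$. For a classifier $f$, put $a_f(x,y)=\mathbf 1\{f(x)=y\}$. We write $Pg$ for the mean of $g$ under a distribution $P$ on $\mathcal Z$, and $P_ng$ for its mean on the current sample of size $n$. Thus $\mathrm{er}_P(f)=1-Pa_f$. Logarithms are natural, $n\ge3$, and $\Lambda=\log n$. The letters $C,c$ denote positive absolute constants that may change between occurrences. We make the usual measurability assumptions.

### 2.1 Learning by votes

**Definition 2.1 (Vote).** A *voting rule* is a map $F(y_1,\dots,y_m)=y_i$ in which the index $i$ is a function of the equality pattern $\{(j,l):y_j=y_l\}$. A *$k$-vote over $\mathcal H$* is a classifier $x\mapsto F(h_1(x),\dots,h_m(x))$, where $m\le k$, $F$ is a voting rule, and $h_1,\dots,h_m\in\mathcal H$.

A 2-vote always coincides with one of its voters.

We write $\mathcal M_{\mathcal H,k}(\varepsilon,\delta)$ for the least sample size at which some learner, possibly randomized, has the following guarantee. For every $P$, with probability at least $1-\delta$, it outputs a $k$-vote $f$ with $\mathrm{er}_P(f)\le\inf_{h\in\mathcal H}\mathrm{er}_P(h)+\varepsilon$.

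Our upper bounds use a single rule.

**Definition 2.2 (Seconding rule).** Voter $i$ is *seconded* if $y_i=y_j$ for some $j\ne i$. The rule $\mathrm{Sec}(y_1,\dots,y_m)$ returns the label of the first seconded voter, or $y_1$ if there is none.

For three voters, this is majority with ties going to the first voter.

### 2.2 Dimensions of hypothesis classes

**Definition 2.3.** The *Natarajan dimension* of $\mathcal H$ is the largest $d$ such that the projection of $\mathcal H$ to some $d$ points contains a product of $d$ two-element sets.

The *DS dimension* is the largest $d$ such that some projection to $d$ points contains a *pseudo-cube*. This is a nonempty finite set in which every vector has, for every coordinate, a neighbor that differs from it in exactly that coordinate.

The *graph dimension* is the VC dimension of $\{a_h:h\in\mathcal H\}$.

## 3 Main results

**Theorem 3.1.** *Let $\mathcal H$ have Natarajan dimension at most $d_N$ and graph dimension at most $d_G$, where $1\le d_N\le d_G$, and let $k\ge3$. There is a deterministic learner that maps $3n$ examples to a $k$-vote $\hat f$ with rule $\mathrm{Sec}$ and has the following guarantee. For every $P$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
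$$
\mathrm{er}_P(\hat f)-\inf_{h\in\mathcal H}\mathrm{er}_P(h)\le
C\left(\Lambda^4\sqrt{\frac{d_N}{n}}+\Big(\frac{d_G\Lambda^2}{kn}\Big)^{2/3}+\frac{d_G\Lambda^2}{n}+\sqrt{\frac{\log(2/\delta)}{n}}\right).
$$

**Theorem 3.2.** *For every $g\ge4$ there is a class $\mathcal H_g$ with Natarajan and DS dimensions one and graph dimension at most $g$ such that, for all $k\ge1$, $\varepsilon\le1/16$ and $\delta\le1/2$,*
$$
\mathcal M_{\mathcal H_g,k}(\varepsilon,\delta)\ge c\left(\frac{g}{k\,\varepsilon^{3/2}}+\frac g\varepsilon\right).
$$
*For $k\le2$, we also have $\mathcal M_{\mathcal H_g,k}(\varepsilon,\delta)\ge cg/\varepsilon^2$.*

**Theorem 3.3.** *Let $\mathcal H$ be as in Theorem 3.1, fix any ERM, and let $3\le k\le n$. Given $2n-1$ examples, draw $k$ independent, uniformly random sequences of $n$ distinct indices. Let $h_1,\dots,h_k$ be the outputs of the ERM on these subsamples. Then, for every $P$,*
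$$
\mathbb E\,\mathrm{er}_P\big(\mathrm{Sec}(h_1,\dots,h_k)\big)-\inf_{h\in\mathcal H}\mathrm{er}_P(h)\le
C\left(\Lambda\sqrt{\frac{d_N}n}+\Big(\frac{d_G\Lambda^2}{n}\Big)^{2/3}+\frac1k\right).
$$

Theorem 1.1 follows from Theorems 3.1 and 3.2 and two standard facts [DSBS15].

- ERM has sample complexity $O((d_G+\log(1/\delta))/\varepsilon^2)$.
- Every learner needs $\Omega((d_N+\log(1/\delta))/\varepsilon^2)$ examples for a class of Natarajan dimension $d_N$. We apply this to the class of all binary functions on $d_N$ points. It also covers the case $d_G\le3$.

The rest of this section proves Theorem 3.1.

### 3.1 Constructing a finite class

Given $S_1\sim P^n$, let $\mathcal F\subseteq\mathcal H$ contain one hypothesis for each pattern $(a_h(z))_{z\in S_1}$ realized by $\mathcal H$.

**Lemma 3.4.** *We have $|\mathcal F|\le(n+1)^{d_G}$. With probability at least $1-\delta/4$,*
$$
\min_{f\in\mathcal F}\mathrm{er}_P(f)\le\inf_{h\in\mathcal H}\mathrm{er}_P(h)+C\,\frac{d_G\Lambda+\log(2/\delta)}n.
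$$

*Proof.* The size bound is Sauer's lemma. Fix $h^\star$ with error within $1/n$ of the infimum. The sets $\{z:a_{h^\star}(z)=1,\ a_h(z)=0\}$, for $h\in\mathcal H$, have VC dimension at most $d_G$. By the $\varepsilon$-net theorem [BEHW89], with probability at least $1-\delta/4$, every such set that misses $S_1$ has measure at most $C(d_G\Lambda+\log(2/\delta))/n$. Apply this to the representative of $h^\star$. ∎

In the next two subsections, fix $P$ and a finite $\mathcal F\subseteq\mathcal H$. Put $D=\max\{1,\log|\mathcal F|\}$, assume $D\le n$, and set
$$
\rho=\Lambda D/n,\qquad \mathcal I=\{3,6,12,24,\dots\}\cap[1,n].
$$

### 3.2 From overfitting to a pool

For a tuple $\mathbf h$ of hypotheses, define two indicator functions on $\mathcal Z$.

- $\mathsf{good}_{\mathbf h}(z)=1$ if exactly two entries are right on $z$ and the others predict pairwise distinct labels.
- $\mathsf{bad}_{\mathbf h}(z)=1$ if exactly one entry is right on $z$ and some two entries predict the same wrong label.

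The following proposition is the core of the argument.

**Proposition 3.5.** *Let $\tilde h\in\mathcal F$ be any function of $S\sim P^n$. Let $\pi$ be its law, and let $\omega=\mathbb E(P_n-P)a_{\tilde h}$. There is a number $u\ge0$ such that*
$$
\omega\le C\left(\Lambda^4\sqrt{d_N/n}+\rho+\sqrt{u\rho}\right).\tag{1}
$$
*Moreover, if $u\ge1/n$, there are $M\in\mathcal I$, a number $q\ge\max\{u/M,\,u^2/3\}$, and an exchangeable distribution $\nu$ on $\mathcal F^M$ with marginals $\pi$, such that*
$$
\mathbb E_\nu P\,\mathsf{good}_{(h_1,\dots,h_M)}\ge\frac{M^2q}{4},
\qquad
\mathbb E_\nu P\,\mathsf{bad}_{(h_1,\dots,h_m)}\le\frac{m^2q}{1000}\quad\text{for all }m\le M.\tag{2}
$$

*Proof.* Put $\kappa=10^{-4}$, $\tau=\kappa/(4n^2)$ and $\psi(p)=p\log(1/p)$. For a nonempty set $W\subseteq\operatorname{supp}\pi$ and $z=(x,y)$, define
$$
\begin{aligned}
p_W(z)&=\pi(h(x)=y\mid W),\\
L_W(z)&=\{y'\ne y:\ \pi(h(x)=y'\mid W)\ge\tau\},\\
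\beta_W(z)&=\pi(h(x)\in L_W(z)\mid W).
\end{aligned}
$$
The list $L_W(z)$ of popular wrong labels has at most $1/\tau$ elements.

**Step 1: refining one cell.** For $h,h'\in W$, consider the *conflict set*
$$
\{z=(x,y):\ h(x)=y,\ h'(x)\in L_W(z)\}.
$$
There are at most $e^{2D}$ conflict sets. By a union bound, $\lceil3D/\tau\rceil$ independent draws from $P$ hit all those of measure greater than $\tau$ with positive probability. Fix such points.

Apply Lemma C.1 to the triples $(x,y,y')$ in which $z=(x,y)$ is one of these points and $y'\in L_W(z)$. There are at most $Cn^5$ triples. We obtain a partition of $W$ into at most $e^A$ cells, where $A=Cd_N\Lambda^2$. Any two members of the same cell have a conflict set of measure at most $\tau$.

Let $W'$ be the cell containing a draw from $\pi(\cdot\mid W)$. Write $p=p_W$, $p'=p_{W'}$ and $\beta'(z)=\pi(h(x)\in L_W(z)\mid W')$. Then $\mathbb Ep'=p$ and $\mathbb E\beta'=\beta_W$ pointwise. Averaging over pairs in $W'$ gives $P(p'\beta')\le\tau$.

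Where $p>0$, apply the inequality $s\log(s/r)\ge s-r$ with $s=p'$ and $r=pe^{-\beta'}$. This gives
$$
\psi(p)-\mathbb E\psi(p')=\mathbb E\Big[p'\log\frac{p'}p\Big]
\ge p\,\mathbb E[1-e^{-\beta'}]-\mathbb E[p'\beta']
\ge\frac{p\beta_W}2-\mathbb E[p'\beta'].
$$
Where $p=0$, both ends vanish. Integrating over $z$,
$$
P\psi(p_W)-\mathbb EP\psi(p_{W'})\ge\tfrac12P(p_W\beta_W)-\tau.\tag{3}
$$

**Step 2: iterating.** Start from the trivial partition of $\operatorname{supp}\pi$, and in each round refine every cell as in Step 1. These partitions depend only on $P$ and $\pi$. The partition after $t$ rounds has at most $e^{\min\{At,D\}}$ cells. Let $W_t$ be its cell containing $\tilde h$, write $p_t=p_{W_t}$, and set
$$
v_t=\mathbb EP[p_t(1-p_t)],\qquad u_t=\frac{v_t}{4\Lambda},\qquad b_t=\mathbb EP[p_t\beta_{W_t}],\qquad \Psi_t=\mathbb EP\psi(p_t).
$$
Let $T$ be the first $t\ge0$ at which $u_t<1/n$ or $b_t\le\kappa u_t^2$. For $t<T$ we have $\tau\le\kappa u_t^2/4$, so (3) gives
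$$
\Psi_t-\Psi_{t+1}\ge\kappa u_t^2/4 .
$$
Since $0\le\Psi_t\le1$, it follows that $T\le4n^2/\kappa$. We take $u=u_T$.

Considering the ranges $[0,1/n]$, $[1/n,1/2]$ and $[1/2,1]$ separately shows that
$$
p(1-p)\le\psi(p)\le2\Lambda p(1-p)+\Lambda/n .
$$
So for $t<T$ we have $\Psi_t\le9\Lambda^2u_t$, and hence $\Psi_{t+1}\le\Psi_t-c\Psi_t^2/\Lambda^4$. Thus $1/\Psi_t$ increases by at least $c/\Lambda^4$ in each round, and
$$
v_t\le\Psi_t\le\frac{C\Lambda^4}{t+1}\qquad(0\le t\le T).\tag{4}
$$

**Step 3: proof of (1).** Let $t_j=\min\{2^j-1,T\}$ and decompose
$$
a_{\tilde h}=p_0+\sum_{j:\,t_j<T}(p_{t_{j+1}}-p_{t_j})+(a_{\tilde h}-p_T).
$$
The sum has at most $C\Lambda$ terms. The function $p_0$ is deterministic, so it contributes nothing to $\omega$.

For each $z$, the sequence $p_t(z)=\mathbb E[a_{\tilde h}(z)\mid W_t]$ is a martingale. Therefore
$$
\mathbb EP(p_{t_{j+1}}-p_{t_j})^2=v_{t_j}-v_{t_{j+1}}\le v_{t_j},
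\qquad
\mathbb EP(a_{\tilde h}-p_T)^2=v_T=4\Lambda u.
$$
The $j$th increment is determined by $W_{t_{j+1}}$. By Lemma C.2, inequality (4), and $t_{j+1}\le2(t_j+1)$, it contributes at most
$$
2\sqrt{At_{j+1}v_{t_j}/n}+2D/n\le C\Lambda^3\sqrt{d_N/n}+2D/n.
$$
The last term of the decomposition is determined by $\tilde h$, so it contributes at most $4\sqrt{u\rho}+2D/n$. Summing proves (1).

**Step 4: the pool.** Suppose $u\ge1/n$. Then $b_T\le\kappa u^2$. For $M\in\mathcal I$, put $q_M=\mathbb EP[p_T^2(1-p_T)^{M-2}]$. In the identity
$$
p(1-p)=\sum_{i\ge3}p^2(1-p)^{i-2},
$$
group the indices into the intervals $[M,2M)$ for $M\in\mathcal I$. The remaining indices exceed $n$, and contribute at most $p(1-p)^{n-1}\le1/n$. Thus
$$
4\Lambda u=v_T\le\sum_{M\in\mathcal I}Mq_M+1/n.
$$
Since $|\mathcal I|\le2\Lambda$, some $M\in\mathcal I$ satisfies $Mq_M\ge u$. Fix it and put $q=q_M$. As $\binom M2q$ is an average of binomial probabilities, $M^2q/3\le\binom M2q\le1$. Hence $u^2\le M^2q^2\le3q$, and
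$$
b_T+\tau\le\tfrac54\kappa u^2\le q/1000.\tag{5}
$$

Define $\nu$ by drawing a cell $W$ with the law of $W_T$, and then drawing $h_1,\dots,h_M$ independently from $\pi(\cdot\mid W)$. Condition on $W$ and $z$, and abbreviate $p=p_W(z)$ and $\beta=\beta_W(z)$.

- Exactly two entries are right with probability $\binom M2p^2(1-p)^{M-2}$.
- The probability that this happens and some other entry predicts a label in $L_W(z)$ is at most $\binom M2p^2(M-2)\beta(1-p)^{M-3}\le\binom M2p\beta$.
- Any two given entries share a wrong label outside $L_W(z)$ with probability at most $\tau$.

Averaging over $W$ and $z$ gives
$$
\mathbb E_\nu P\,\mathsf{good}_{(h_1,\dots,h_M)}\ge\tbinom M2(q-b_T-\tau).
$$
If an $m$-tuple is bad, then either one entry is right and another predicts a label in $L_W(z)$, or two entries share a wrong label outside $L_W(z)$. So
$$
\mathbb E_\nu P\,\mathsf{bad}_{(h_1,\dots,h_m)}\le m^2(b_T+\tau).
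$$
Now (2) follows from (5). ∎

### 3.3 Learning a pool

Decreasing $k$ by a factor less than two, we assume $k\in\{3,6,12,\dots\}$. For $M\in\mathcal I$, let $m=\min\{k,M\}$, and divide $\{1,\dots,M\}$ into $r=3M/m$ blocks of size $m/3$. A *jury* is a union of three distinct blocks, listed in one of the $m$ cyclic shifts of its increasing order. There are $\binom r3m\le M^3$ juries.

Let $J$ be a uniformly random jury. For a pool $\mathbf h\in\mathcal F^M$, let $\mathbf h_J$ be the corresponding $m$-tuple, and define
$$
a_{\mathbf h}=\frac1M\sum_{i=1}^Ma_{h_i},\qquad
\mathsf{gain}_{\mathbf h}=\frac{2m^2}{9M^2}\,\mathsf{good}_{\mathbf h},\qquad
\mathsf{loss}_{\mathbf h}=\frac1m\,\mathbb E_J\,\mathsf{bad}_{\mathbf h_J}.
$$

**Lemma 3.6.** *Pointwise on $\mathcal Z$, we have $\mathbb E_J\,a_{\mathrm{Sec}(\mathbf h_J)}\ge a_{\mathbf h}+\mathsf{gain}_{\mathbf h}-\mathsf{loss}_{\mathbf h}$.*

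*Proof.* The first member of $J$ is uniform in the pool, so it is right with probability $a_{\mathbf h}$.

Suppose the first member is right and the vote is wrong. Then the jury is bad, and its unique right member comes first. This has probability at most $\mathsf{loss}_{\mathbf h}$.

If the pool is good, then $J$ contains both right members with probability at least $6/(r(r-1))\ge\frac23(m/M)^2$. Given this, the vote is right, while the first member is wrong with probability $1-2/m\ge1/3$. ∎

Given $S_2\sim P^n$, choose for each $M\in\mathcal I$ a pool
$$
\hat{\mathbf h}^M\in\operatorname*{argmax}_{\mathbf h\in\mathcal F^M}\ P_n\big[\,2a_{\mathbf h}+\tfrac12\mathsf{gain}_{\mathbf h}-2\,\mathsf{loss}_{\mathbf h}\big].\tag{6}
$$
Let $\mathcal C$ consist of an ERM over $\mathcal F$ and the votes $\mathrm{Sec}(\hat{\mathbf h}^M_J)$, for all $M$ and $J$. Every member of $\mathcal C$ is a $k$-vote, and $|\mathcal C|\le2n^3$.

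**Proposition 3.7.** *With probability at least $1-\delta/2$,*
$$
\min_{f\in\mathcal C}\mathrm{er}_P(f)-\min_{f\in\mathcal F}\mathrm{er}_P(f)\le
C\left(\Lambda^4\sqrt{\frac{d_N}n}+\rho+\Big(\frac\rho k\Big)^{2/3}+\sqrt{\frac{\log(2/\delta)}n}\right).
$$

*Proof.* We may assume $\log(4/\delta)\le n$. Put $\xi=(D+\log(4/\delta))/n$ and $\zeta=\sqrt{\log(2/\delta)/n}$, so that $\xi\le\rho+C\zeta$.

Let $f^\star$ minimize the error in $\mathcal F$. Define
$$
\Delta(h)=P(a_{f^\star}-a_h)\ge0,\qquad\hat\Delta(h)=P_n(a_{f^\star}-a_h),
$$
and extend both to pools by averaging. Let
$$
Z=\max_{h\in\mathcal F}\big(\Delta(h)-2\hat\Delta(h)\big)\ge0 .
$$
Apply Proposition 3.5 to a maximizer $\tilde h$. Since $Z=2(\Delta-\hat\Delta)(\tilde h)-\Delta(\tilde h)$, taking expectations gives
$$
\mathbb EZ+\mathbb E_{h\sim\pi}\Delta(h)=2\omega.\tag{7}
$$
Both terms on the left are nonnegative. The objects $\pi,u,M,q,\nu$ do not depend on the realized sample.

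**Concentration.** Changing one example changes $Z$ by at most $4/n$. By McDiarmid's and Hoeffding's inequalities, with probability at least $1-\delta/3$,
$$
Z\le\mathbb EZ+C\zeta,\qquad\mathbb E_{h\sim\pi}\hat\Delta(h)\le\mathbb E_{h\sim\pi}\Delta(h)+C\zeta.\tag{8}
$$
For an indicator $g$, we have $\mathbb Ee^{nP_ng}\le e^{2nPg}$ and $\mathbb Ee^{-nP_ng}\le e^{-nPg/2}$. Hence, except with probability $2e^{-\ell n\xi}$,
$$
P_ng\le2Pg+\ell\xi\qquad\text{and}\qquad Pg\le2P_ng+2\ell\xi.
$$
Apply this to $\mathsf{good}$ and $\mathsf{bad}$ for every $\ell$-tuple from $\mathcal F$ and every $\ell\ge3$. The total failure probability is at most $4\sum_{\ell\ge3}(\delta/4)^\ell\le\delta/12$. Outside this event, every pool of size $M$ satisfies, with $\eta=m^2\xi/M$,
$$
\begin{aligned}
P_n\mathsf{gain}&\le2P\,\mathsf{gain}+\eta,&\qquad P\,\mathsf{gain}&\le2P_n\mathsf{gain}+2\eta,\\
P_n\mathsf{loss}&\le2P\,\mathsf{loss}+\xi,&\qquad P\,\mathsf{loss}&\le2P_n\mathsf{loss}+2\xi.
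\end{aligned}\tag{9}
$$
Assume from now on that (8) and (9) hold.

**Case 1: $u<500\xi$.** The ERM has $\hat\Delta\le0$, so its excess error is at most $Z\le2\omega+C\zeta$. Since $\sqrt{u\rho}\le C(\xi+\rho)$, the claim follows from (1).

**Case 2: $u\ge500\xi$.** Now $u\ge1/n$, so Proposition 3.5 supplies $M,q,\nu$. The pool $\hat{\mathbf h}=\hat{\mathbf h}^M$ minimizes
$$
R(\mathbf h)=2\hat\Delta(\mathbf h)-\tfrac12P_n\mathsf{gain}_{\mathbf h}+2P_n\mathsf{loss}_{\mathbf h}.
$$
Let $\mathcal E=\mathbb E_J\,\mathrm{er}_P(\mathrm{Sec}(\hat{\mathbf h}_J))-\mathrm{er}_P(f^\star)$. Lemma 3.6, the definition of $Z$, and (9) give
$$
\mathcal E\le\Delta(\hat{\mathbf h})-P\,\mathsf{gain}_{\hat{\mathbf h}}+P\,\mathsf{loss}_{\hat{\mathbf h}}
\le Z+R(\hat{\mathbf h})+\eta/2+2\xi.
$$
Using $R(\hat{\mathbf h})\le\mathbb E_\nu R(\mathbf h)$ and then (7), (8) and (9), we obtain
$$
\mathcal E\le4\omega+C\zeta+4\xi+\eta-\tfrac14\mathbb E_\nu P\,\mathsf{gain}_{\mathbf h}+4\,\mathbb E_\nu P\,\mathsf{loss}_{\mathbf h}.
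$$
By (2), exchangeability, $m\ge3$ and $1/M\le q/u$,
$$
\tfrac14\mathbb E_\nu P\,\mathsf{gain}_{\mathbf h}\ge\frac{m^2q}{72},\qquad
4\,\mathbb E_\nu P\,\mathsf{loss}_{\mathbf h}\le\frac{4mq}{1000}\le\frac{m^2q}{750},\qquad
\eta\le\frac{m^2q}{500}.
$$
Hence $\mathcal E\le4\omega+C\zeta+4\xi-m^2q/100$.

If $m=M$, then $m^2q\ge3u$. If $m=k$, then $m^2q\ge k^2u^2/3$. Substituting (1),
$$
\mathcal E\le C\left(\Lambda^4\sqrt{d_N/n}+\rho+\zeta\right)+C\sqrt{u\rho}-\tfrac1{300}\min\{u,k^2u^2\}.
$$
The supremum of the last two terms over $u\ge0$ is at most $C(\rho+(\rho/k)^{2/3})$. Some jury is at least as accurate as the average, and its vote belongs to $\mathcal C$. ∎

### 3.4 Algorithm and proof of upper bound

> **Algorithm 1: Agnostic learning by a $k$-vote**
>
> 1. Split the sample into $S_1,S_2,S_3$, each of size $n$.
> 2. Form $\mathcal F$ by keeping one hypothesis for each correctness pattern on $S_1$.
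> 3. On $S_2$, compute an ERM over $\mathcal F$ and the pools in (6). Form the candidate set $\mathcal C$.
> 4. Return a member of $\mathcal C$ with the smallest error on $S_3$.

The algorithm needs no knowledge of $d_N$, $d_G$, $\varepsilon$ or $\delta$.

*Proof of Theorem 3.1.* By Lemma 3.4, $D\le2d_G\Lambda$. If $2d_G\Lambda>n$, the claimed bound is trivial. Otherwise, condition on $S_1$ and apply Proposition 3.7, with $\rho\le2d_G\Lambda^2/n$.

Next, condition on $S_1$ and $S_2$. By Hoeffding's inequality and a union bound over $\mathcal C$, the last step loses at most $C\sqrt{(\Lambda+\log(2/\delta))/n}$, except with probability $\delta/4$. Adding this loss to those in Lemma 3.4 and Proposition 3.7 proves the theorem. ∎

## Appendix A. Bagging

*Proof of Theorem 3.3.* Fix $2n$ examples $z_i=(x_i,y_i)$. Let $T$ be a uniformly random sequence of $n$ distinct indices, and let $h_T$ be the ERM on the corresponding examples. When $z_i$ is held out as the test example, the voters are independent copies of $h_T$ conditioned on $i\notin T$.

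Under this conditional law, let $p_i$ be the probability of predicting $y_i$ at $x_i$. Call a wrong label *rare* at $i$ if its probability is below $1/(2k)$, and let $r_i$ be the total probability of the rare labels. Put
$$
\bar p=\frac1{2n}\sum_ip_i,\qquad\mu=\frac1{2n}\sum_i\min\{p_i,r_i\}.
$$

**The gain from voting.** The vote is right on $z_i$ in each of two disjoint events.

- Voter 1 is right and seconded. This has probability $p_i-p_i(1-p_i)^{k-1}$.
- Voter 1 predicts a rare label and is not seconded, while voter 2 is right and seconded. This has probability at least $r_ip_i\big(\frac12-(1-p_i)^{k-2}\big)$.

Since $p(1-p)^j\le1/(j+1)$, the total is at least $p_i+r_ip_i/2-3/k$. By Jensen's inequality, the average leave-one-out accuracy is therefore at least
$$
\bar p+\mu^2/2-3/k.\tag{10}
$$

**The cost of overfitting.** Let $\sigma_i=1$ for $i\in T$ and $\sigma_i=-1$ otherwise. Put $\alpha_T=(a_{h_T}(z_i))_{i\le2n}$. The expected training accuracy of $h_T$ equals $\bar p+\frac1n\mathbb E\langle\sigma,\alpha_T\rangle$.

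We can generate $\sigma$ by pairing the indices at random and choosing one index from each pair. This shows that $\mathbb Ee^{\lambda\langle\sigma,w\rangle}\le e^{\lambda^2\|w\|_2^2}$ for every fixed $w$. If a random vector $w_T$ takes at most $e^B$ values, then summing over them, applying Jensen's inequality and optimizing $\lambda$ gives
$$
\mathbb E\langle\sigma,w_T\rangle\le2\sqrt{B\,\mathbb E\|w_T\|_2^2}.\tag{11}
$$

Apply Lemma C.1 to the set of all $h_T$ and the triples $(x_i,y_i,y')$ in which $y'$ is wrong and not rare at $i$. There are at most $4nk$ triples, so we obtain at most $e^{B_1}$ cells, with $B_1=Cd_N\Lambda^2$.

Define $e_T\in\{0,1\}^{2n}$ by setting $e_{T,i}=1$ exactly when $r_i\le p_i$ and some member of the cell of $h_T$ is right on $z_i$. Let $w_T=\alpha_T-e_T$. The vector $e_T$ takes at most $e^{B_1}$ values. By Sauer's lemma, $w_T$ takes at most $e^{B_2}$ values, with $B_2=Cd_G\Lambda^2$.

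If $r_i>p_i$, then $w_{T,i}\ne0$ exactly when $h_T$ is right on $z_i$. If $r_i\le p_i$, then $w_{T,i}\ne0$ forces $h_T$ to predict a rare label. In both cases,
$$
\Pr(w_{T,i}\ne0\mid i\notin T)\le\min\{p_i,r_i\}.
$$
Put $V=\mathbb E\|w_T\|_2^2$. We have $\|w_T\|_2^2=2\sum_{i\notin T}|w_{T,i}|+\langle\sigma,|w_T|\rangle$. So (11) gives $V\le2n\mu+2\sqrt{B_2V}$, and hence $V\le4n\mu+4B_2$. Applying (11) to $e_T$ and $w_T$,
$$
\tfrac1n\mathbb E\langle\sigma,\alpha_T\rangle\le C\left(\sqrt{B_1/n}+\sqrt{\mu B_2/n}+B_2/n\right).\tag{12}
$$

**Combining the two.** We may assume $B_2\le n$. We have $C\sqrt{\mu B_2/n}-\mu^2/2\le C(B_2/n)^{2/3}$. By (10) and (12), the leave-one-out accuracy falls short of the expected training accuracy by at most
$$
C\left(\sqrt{B_1/n}+(B_2/n)^{2/3}+1/k\right).
$$
Now draw the $2n$ examples from $P$. By exchangeability, the expected leave-one-out accuracy is the expected accuracy of the learner. The expected training accuracy of an ERM is at least $\sup_hPa_h$. ∎

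## Appendix B. Lower bound

*Proof of Theorem 3.2.* The instances are triples $(s,w,b)$, where $s$ is prime, $w\in\mathbb F_s^g$ and $b\in\mathbb F_s$. For each prime $s$ and each $\theta\in\mathbb F_s^g$, the class $\mathcal H_g$ contains
$$
h_{s,\theta}(s',w,b)=\begin{cases}\ast&\text{if }s'=s\text{ and }\langle w,\theta\rangle=b,\\ (s,\theta)&\text{otherwise.}\end{cases}
$$

**Dimensions.** A pseudo-cube of dimension at least two would contain a vector whose first coordinate is not $\ast$. That label determines the hypothesis, so the vector has no neighbor in the second coordinate. Thus the DS and Natarajan dimensions equal one.

Suppose $\{a_h\}$ shatters a set of at least two examples. All its labels are $\ast$, because any other label is predicted by at most one hypothesis. Some hypothesis is right on the whole set, so the examples form a consistent linear system over one field. No equation is implied by the others, so the vectors $w$ are linearly independent. The set therefore has at most $g$ elements.

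**Hard distributions.** Choose a prime $s\in[k/\sqrt\varepsilon,\,2k/\sqrt\varepsilon]$, and put $\gamma=4\varepsilon$. Let $U$ be uniform on the instances with first coordinate $s$, all labeled $\ast$. Let $E_\theta$ be the event $\langle w,\theta\rangle=b$, and define
$$
U_\theta=U(\cdot\mid E_\theta),\qquad P_\theta=(1-\gamma)U+\gamma U_\theta.
$$
For $\theta'\ne\theta$, we have $U(E_\theta)=1/s$ and $U(E_\theta\cap E_{\theta'})=1/s^2$. So under $P_\theta$, the hypothesis $h_{s,\theta}$ has accuracy $1/s+\gamma(1-1/s)$, and every other hypothesis has accuracy at most $1/s$.

**A successful vote contains $h_{s,\theta}$.** Let $f$ be a $k$-vote whose voters do not include $h_{s,\theta}$. Unless two distinct hypotheses among the voters both predict $\ast$, the equality pattern of the predictions is that of the voters themselves. Outside this event, $f$ copies one fixed voter.

The event has probability at most $\binom k2/s^2$ under $U$, and at most $k/s$ under $U_\theta$. The excess error of $f$ is therefore at least
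$$
\gamma\Big(1-\frac{k+1}s\Big)-\frac{k^2}{2s^2}\ge2\varepsilon-\frac\varepsilon2>\varepsilon.
$$

**Finding $\theta$ requires many examples.** The $\chi^2$ bound and the convexity of relative entropy give
$$
\mathrm{KL}(P_\theta\,\|\,U)\le\min\{\gamma^2s,\ \gamma\log s\}.
$$
Draw $\theta$ uniformly. On a sample from $P_\theta^n$, a successful learner includes $h_{s,\theta}$ among its voters with probability at least $1/2$. On a sample from $U^n$, it does so with probability at most $k/s^g$. The data-processing inequality and $\max\{2,k\}\le s$ give
$$
n\min\{\gamma^2s,\ \gamma\log s\}\ge\frac12\log\frac{s^g}k-\log2\ge\frac{g-3}2\log s\ge\frac g8\log s.\tag{13}
$$
Since $\gamma^2s\le32k\varepsilon^{3/2}$, this yields both $n\ge cg/(k\varepsilon^{3/2})$ and $n\ge cg/\varepsilon$.

For $k\le2$, take $s=2$ instead. The vote equals a single hypothesis, and every hypothesis other than $h_{2,\theta}$ has excess error at least $\gamma/2=2\varepsilon$. Then (13) gives $n\ge cg/\varepsilon^2$. ∎

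The argument uses the requirement that voting rules see only equalities between predictions. Without some such restriction, the rule could itself serve as an arbitrary classifier.

## Appendix C. Technical lemmas

**Lemma C.1** (after [AHHM21]). *Let $\mathcal B$ have Natarajan dimension at most $d$, and let $(x_i,y_i,y_i')_{i\le N}$ be triples with $y_i\ne y_i'$. Then $\mathcal B$ has a partition into at most $\exp(2d\log^2(N+1))$ cells such that, for every $i$, no cell contains hypotheses $h,h'$ with $h(x_i)=y_i$ and $h'(x_i)=y_i'$.*

*Proof.* Say that $\mathcal V\subseteq\mathcal B$ *shatters* a set $I$ of indices if it realizes every choice between $y_i$ and $y_i'$ at the points $x_i$, $i\in I$. Let $\operatorname{sh}(\mathcal V)$ count the shattered sets. Then $\operatorname{sh}(\mathcal B)\le(N+1)^d$, and $\operatorname{sh}(\mathcal V)\ge1$ when $\mathcal V$ is nonempty.

Let $\mathcal V_i$ and $\mathcal V_i'$ be the subsets of $\mathcal V$ that predict $y_i$ and $y_i'$ at $x_i$. A set shattered by either omits $i$ and is shattered by $\mathcal V$. If both shatter $I$, then $\mathcal V$ also shatters $I\cup\{i\}$. Hence
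$$
\operatorname{sh}(\mathcal V)\ge\operatorname{sh}(\mathcal V_i)+\operatorname{sh}(\mathcal V_i').
$$

Given $h\in\mathcal B$, start with $\mathcal V=\mathcal B$ and process $i=1,\dots,N$. The *minority label* is whichever of $y_i,y_i'$ has the smaller count, with ties going to $y_i'$. If $h(x_i)$ is the minority label, record $i$ and restrict $\mathcal V$ to that label. Otherwise leave $\mathcal V$ unchanged.

The set $\mathcal V$ always contains $h$, and each record at least halves $\operatorname{sh}(\mathcal V)$. So there are at most $d\log_2(N+1)$ records. Partition $\mathcal B$ by the set of recorded indices, which gives at most $(N+1)^{d\log_2(N+1)}$ cells. Two hypotheses in the same cell encounter the same minority labels, and at each index both or neither predict the minority label. ∎

**Lemma C.2.** *Let $\mathcal G$ be a fixed family of at most $e^B$ functions $\mathcal Z\to[-1,1]$, where $B>0$. Let $\hat g\in\mathcal G$ depend on $S\sim P^n$. Then*
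$$
\mathbb E(P_n-P)\hat g\le2\sqrt{B\,\mathbb EP\hat g^2/n}+2B/n.
$$

*Proof.* Let $\lambda\in(0,1]$. Since $e^t\le1+t+t^2$ for $|t|\le1$, every $g\in\mathcal G$ satisfies
$$
\mathbb E\exp\big(n\lambda(P_n-P)g-n\lambda^2Pg^2\big)\le1.
$$
Summing over $\mathcal G$ and applying Jensen's inequality gives $\mathbb E(P_n-P)\hat g\le\lambda\,\mathbb EP\hat g^2+B/(\lambda n)$. Take $\lambda=\min\{1,\sqrt{B/(n\,\mathbb EP\hat g^2)}\}$. ∎
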